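\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{P_{\mathrm{miss}}}

\begin{document}
\title{Predicting the Steady-State Miss Ratio of Large CLOCK Caches\\
under Phase-Type Renewal Traffic Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-to-live (TTL) approximation reduces a cache to one scalar equation. For LRU it is asymptotically exact under broad classes of independent stationary traffic. It was recently extended to CLOCK($K$) under phase-type renewal traffic, which raises the question of whether this model, or any tractable refinement of it, is exact for large caches.

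We answer this question in the negative for every fixed $K\ge1$, including classical CLOCK. Take finitely many classes of independent phase-type renewal objects, and let catalog and capacity grow in proportion. For every $\eps\in(0,1/2)$, it is NP-hard to tell whether the steady-state miss ratio is asymptotically at most $\eps$ or at least $1-\eps$. The number of classes and the phase orders are part of the input. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time model has a smaller worst-case error than the constant guess $1/2$. Unconditionally, the error of the TTL approximation can be arbitrarily close to $1$. The proof builds a workload under which the eviction hand oscillates in steady state if a given graph has a large clique, and settles down otherwise.
\end{abstract}

\section{Introduction}

Large caches are usually analyzed by replacing the capacity constraint with a timer~\cite{fagin,che,garetto}. For LRU this step is justified: Jiang, Nain and Towsley~\cite{jnt} prove asymptotic exactness for independent stationary ergodic request processes, under mild regularity conditions. Less is known for CLOCK~\cite{corbato}. Nicola, Dan and Dias~\cite{nicola} give an approximate analysis of a generalized CLOCK under the Independent Reference Model (IRM), and a variant with random probing has a mean-field model~\cite{ranclock}. The work closest to ours is that of Wang, Desnoyers and Van Houdt~\cite{source}. They derive a TTL approximation for CLOCK($K$) under arbitrary phase-type (PH) renewal traffic and prove that its capacity equation has a solution. In their simulations the error tends to shrink as the catalog grows.

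One would therefore hope for a limit theorem like the one for LRU, if necessary after correcting the model. We show that in this generality no tractable correction exists unless $\mathrm P=\mathrm{NP}$. For every fixed $K\ge1$, it is NP-hard to decide whether a large stationary CLOCK($K$) cache misses almost every request or hits almost every request (Theorem~\ref{thm:main}). The TTL approximation gives the first answer on all our instances, so it is almost maximally wrong on those where the second holds.

It is known that a mean-field fixed point can be misleading when the limiting dynamics oscillate~\cite{benaim}. Such an example refutes one model, whereas our result covers every polynomial-time model. Known hardness results for cache analysis, such as those of Monniaux and Touzeau~\cite{monniaux}, concern worst-case paths through a program. Here there is no program: objects are requested independently, by stationary renewal processes, and they interact only through the hand.

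The mechanism is the counter cap. A request that finds a full counter just before an inspection is wasted, while one that arrives just after it buys another rotation. An object requested in nearly periodic bursts remembers this outcome for a long time, and returns it to the hand through the space it occupies. With many classes of such objects, the rotation time obeys a threshold equation whose kernel encodes a graph. The link between cliques and quadratic forms on nonnegative vectors goes back to Motzkin and Straus~\cite{motzkin}, and the link between such forms and threshold-linear dynamics to Hahnloser, Seung and Slotine~\cite{hahnloser}. To identify the steady state we compare the costs of rare transitions, in the spirit of Freidlin and Wentzell~\cite{fw}.

The result is a worst-case statement about the steady state. Our workloads have polynomially many classes and phases, and the capacity lies on a steep part of the miss ratio curve. We make no claim about IRM, bounded phase order, FIFO ($K=0$), or the time needed to reach stationarity.

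\section{Preliminaries}

\subsection{The Replacement Algorithm}
Fix $K\ge1$. A CLOCK($K$) cache keeps $C$ equal-sized objects in a queue, each with a counter in $\{0,\dots,K\}$. A hit raises the counter by one unless it equals $K$. On a miss the hand inspects the tail repeatedly. An object with a positive counter loses one unit and moves to the head. The first object with counter $0$ is evicted, and the requested object joins the head with counter $0$.

Let $u(t)-u(s)$ be the number of inspections in $(s,t]$ divided by $C$. An object that joins the head is inspected exactly $C$ inspections later. Define its \emph{credit} $W$ as the number of rotations it would survive without further requests. The object is cached if and only if $W>0$, and its counter is then $\lceil W\rceil-1$. The credit obeys the following rule.
\begin{quote}
$W$ falls as $u$ grows and stops at $0$. A request is a miss if $W=0$. It is \emph{accepted}, and adds $1$ to $W$, if $W\le K$. Otherwise it is \emph{blocked} and has no effect.
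\end{quote}
At a miss, the hand moves before the credit is added. The rule makes sense for any nondecreasing right-continuous $u$. It depends on $u$ only through $\lfloor u(t)-u(s)\rfloor$, where $s$ is the time of the object's latest miss.

The \emph{rotation time} is $\tau(t)=t-\inf\{s:u(s)>u(t)-1\}$. Cutting $(s,t]$ into $j$ equal parts shows that, for integers $j\ge1$,
\begin{equation}\label{eq:compare}
t-s<j\inf_{(s,t]}\tau\ \Rightarrow\ u(t)-u(s)<j,
\qquad
t-s>j\sup_{(s,t]}\tau\ \Rightarrow\ u(t)-u(s)\ge j .
\end{equation}
Since $K\ge1$, every request leaves $W\ge1$. Hence every object requested in $(t-\tau(t),t]$ is cached at time $t$.

\subsection{Traffic Model}
A \emph{workload} consists of finitely many classes, each with a rational size $M_i>0$ and a rational PH representation, and of a rational capacity $c\in(0,\sum_iM_i)$. Numbers are written in binary. At \emph{scale} $R$, the capacity is $C=Rc$ and class $i$ has $RM_i$ objects. They are requested by independent stationary renewal processes whose gaps have the given PH law. We let $R\to\infty$ along multiples of a common denominator. The unit of time does not affect miss ratios, so we do not normalize the total rate.

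The cache and the phases form a finite Markov chain. We take any stationary version of it, indexed by $t\in\mathbb R$, and write $\Pm^{(R)}$ for its miss rate divided by its request rate.

\subsection{The TTL Approximation}
The model of~\cite{source} applies the credit rule to each object with $u(t)=t/\tau_c$. The timer $\tau_c$ must solve the \emph{capacity equation}, which equates the expected number of cached objects with $C$. Neither this equation nor the resulting miss ratio depends on $R$.

\section{Hardness of Predicting CLOCK($K$)}

A symmetric set $S\subset\Z_n$ containing $0$ defines a \emph{circulant graph}, in which distinct $i,j$ are adjacent when $i-j\in S$. Let $\omega$ be its clique number. Given such a graph explicitly and a half-integer $\sigma\in[3/2,n)$, it is NP-hard to decide whether $\omega>\sigma$~\cite{codenotti}.\footnote{For a graph on $h$ vertices, greedily choose positive integers $a_1,\dots,a_h=O(h^5)$ whose sums of three, with repetition, are distinct. Take any $n>6\max a_i$, and let $S$ consist of $0$ and the differences $a_i-a_j$ over edges $ij$. Distinct nonzero elements $a_i-a_j$ and $a_k-a_l$ of $S$ are adjacent exactly when $i=k$ and $jl$ is an edge, or $j=l$ and $ik$ is an edge. So the clique number is preserved.} We may assume that $n$ exceeds any given constant.

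\begin{theorem}\label{thm:main}
Fix $K\ge1$ and $\eps\in(0,1/2)$. From a circulant graph and $\sigma$ one can compute, in polynomial time, a PH renewal workload with the following properties under CLOCK($K$), for any choice of stationary versions.
\begin{enumerate}
\item[(a)] If $\omega<\sigma$, then $\liminf_{R\to\infty}\Pm^{(R)}\ge1-\eps$.
\item[(b)] If $\omega>\sigma$, then $\limsup_{R\to\infty}\Pm^{(R)}\le\eps$.
\item[(c)] In both cases, every solution of the capacity equation predicts a miss ratio of at least $1-\eps$.
\end{enumerate}
\end{theorem}

Since $\eps$ is arbitrary, we obtain the following.

\begin{corollary}
Fix $K\ge1$. The supremum over PH renewal workloads of the asymptotic error of the TTL approximation is $1$. Unless $\mathrm P=\mathrm{NP}$, for no constant $a<1/2$ does a polynomial-time algorithm map every such workload to a number within $a$ of a limit point of $(\Pm^{(R)})_R$.
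\end{corollary}

\paragraph{Conventions.}
The construction uses small parameters
\[
w,\quad \nu,\quad z,\quad \eta,\quad \pi_1,\quad \pi_2,\quad \alpha,\quad 1/d,
\]
chosen in this order. Each is within a constant factor of a fixed inverse power of $n$, whose exponent is taken large enough given the earlier ones. From $z$ on they are reciprocals of integers.

The letter $A$ denotes a positive quantity bounded by a polynomial in $n$ that depends only on $K$ and $\eps$. It may change between occurrences. Similarly, $A_w,A_\nu,\dots$ are bounded by such polynomials in $1/w,1/\nu,\dots$. Thus $Aw$, $A_w\nu$ and $A_\nu z$, for example, can be made smaller than any prescribed inverse power of $n$. All these quantities are fixed before $R\to\infty$.

\section{A Threshold Equation That Detects Cliques}

Let $\T=\mathbb R/n\Z$ with Lebesgue measure, let $\|\cdot\|$ be the norm of $L^2(\T)$, and put $f(x)=\min(x^+,1)$. With $\delta=n^{-2}$, define
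\[
d_S(\theta)=\min\{\operatorname{dist}(\theta,S),\tfrac12\},
\qquad
\beta(\theta)=\frac{3}{4\sigma\delta^3}\Bigl(\frac65\delta^2-d_S(\theta)^2\Bigr).
\]
The kernel $\beta$ is even, and its size and Lipschitz constant are at most $A$.

\subsection{Quantization of Eigenvalues}

\begin{lemma}\label{lem:quant}
Let $p$ be a probability density on $\T$, let $\lambda\ge1/2$, and suppose that $\|(\beta*p)^+-\lambda p\|_1\le\delta^6$. Then $|\sigma\lambda-s|\le1/4$ for some integer $s\le\omega$.
\end{lemma}

\begin{proof}
Put $\Delta=6\delta^2/5$ and $Q=d_S^2*p$. Call $\theta$ \emph{active} if $Q(\theta)<\Delta$, that is, if $(\beta*p)(\theta)>0$. The inactive points carry mass at most $2\delta^6$.

Some arc of length $1/8$ has mass at least $1/(8n)$, and we rotate it to be centered at $0$. For active $\theta$, this arc contains a $\theta'$ with $d_S(\theta-\theta')^2\le8n\Delta\le1/256$. So all active points lie within $1/8$ of an integer. Write $\theta=j+o$ with \emph{cell} $j\in\Z_n$ and offset $|o|\le1/2$. If $|o|\le1/4$ and $|o'|\le1/8$, then $d_S(\theta-\theta')$ equals $|o-o'|$ when $j-j'\in S$, and equals $1/2$ otherwise.

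Call a cell \emph{heavy} if its active points carry mass at least $4\Delta$. A cell that contains an active point must be equal or adjacent to every heavy cell. Hence the heavy cells form a clique. Let $s$ be its size.

Let $\bar o$ and $v_0$ be the mean and variance of the offset under $p$ conditioned on the active set. Every active point has $(o-\bar o)^2\le2\Delta$. In a heavy cell, for $|o|\le1/4$,
\[
Q(\theta)=(o-\bar o)^2+v_0+O(\delta^6).
\]
Put $r^2=(\Delta-v_0)^+$. Let $\hat p=\frac{3}{4\sigma\lambda\delta^3}(r^2-(o-\bar o)^2)^+$ on heavy cells, and $\hat p=0$ elsewhere. The other cells carry mass $O(n\delta^2)$, so $\|p-\hat p\|_1=O(n\delta^2)$. In particular $r>0$.

The active set and the support of $\hat p$ both lie in $\{|o-\bar o|\le2\delta\}$. Comparing second moments therefore gives $v_0=r^2/5+O(n\delta^4)$, whence $r=\delta(1+O(n\delta^2))$. Comparing masses gives $sr^3/(\sigma\lambda\delta^3)=1+O(n\delta^2)$. Thus $\sigma\lambda=s+O(n^2\delta^2)$.
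\end{proof}

\subsection{A Lyapunov Function}
Let $\varphi_+$ and $\varphi_-$ be the uniform densities on $[0,w)$ and $[-w,0)$. Write $\beta=\beta^+-\beta^-$, and set
\[
\chi=\frac1{1-\int\beta},\qquad c_+=\chi\int\beta^-,\qquad c_-=\chi\int\beta^+,\qquad
\Phi=c_+\varphi_+-c_-\varphi_- .
\]
Since $\int d_S^2\ge n/12$, we have $1/A\le\chi\le1/2$ and $c_-/c_+=O(\delta^3)$. Also $c_+-c_-=1-\chi$. At frequency $2y/w$, the Fourier multiplier of $\Phi$ has squared modulus
\[
\frac{\sin^2y}{y^2}\bigl((1-\chi)^2+4c_+c_-\sin^2y\bigr)\le(1-\chi)^2,
\]
because $\sin^2y+\frac13\sin^4y\le y^2$. So convolution with $\Phi$ has norm at most $1-\chi$ on $L^2(\T)$.

Let $\kappa$ be any kernel with
\begin{equation}\label{eq:kappa}
\|\kappa-\Phi-\chi\beta\|_1\le Aw .
\end{equation}
For a constant $z_0\ge0$ and a time-dependent perturbation $\xi$, consider $[0,1]$-valued functions $p$ on $\T$ that evolve by
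\begin{equation}\label{eq:ode}
\dot p=-p+f(\kappa*p-z_0+\xi).
\end{equation}
Define a seminorm $\Omega$ and a functional $V$ by
\[
\Omega(p)^2=\frac1w\int_0^w\|p(\cdot+y)-p\|^2dy,\qquad
V(p)=\frac\chi2\langle p,\beta*p-p\rangle-z_0\int p-\frac9\chi\,\Omega(p)^2 .
\]
For $z_0=0$, this is a quadratic form with $|V(p)|\le A\|p\|^2$.

\begin{lemma}\label{lem:lyap}
There is $v\ge1/A$ such that solutions of \eqref{eq:ode} satisfy
\begin{equation}\label{eq:lyap}
\dot V\ge\|p\|^2/A-A\|\xi\|^2
\end{equation}
in each of the following cases: (i) $\omega<\sigma$; (ii) $z_0=0$ and $0<V(p)\le v$. Moreover, if $\omega>\sigma$ and $z_0=0$, there is a $1$-Lipschitz $p_*:\T\to[0,1]$ with $V(p_*)\ge1/A$.
\end{lemma}

\begin{proof}
Put $h=\beta*p-z_0/\chi$, $b=\chi(h-p)$ and $\zeta=\|f(h)-p\|$. Note that $b$ is the gradient of the first two terms of $V$. Let $\xi'=\xi+(\kappa-\Phi-\chi\beta)*p$. Since $\|\varphi_\pm*p-p\|\le\Omega(p)$, the argument of $f$ in \eqref{eq:ode} is $p+b+\xi''$ with $\|\xi''\|\le\|\xi'\|+2\Omega$.

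As $f$ is the projection onto $[0,1]$, we have $\langle b+\xi'',\dot p\rangle\ge\|\dot p\|^2$. Also $|f(p+b)-p|\ge\chi|f(h)-p|$ pointwise, so $\chi\zeta\le\|\dot p\|+\|\xi''\|$. Hence
\[
\langle b,\dot p\rangle\ge\tfrac12\|\dot p\|^2-\tfrac12\|\xi''\|^2
\ge\tfrac14\chi^2\zeta^2-2\|\xi'\|^2-8\Omega^2 .
\]
Next, $f$ does not increase $\Omega$, convolution with $\Phi$ contracts it by $1-\chi$, and $\Omega(\beta*p)\le Aw\|p\|$. Therefore
\[
(\Omega^2)^{\textstyle\cdot}\le2\Omega\bigl(-\chi\Omega+Aw\|p\|+2\|\xi'\|\bigr)
\le-\chi\Omega^2+\chi^{-1}\bigl(Aw\|p\|+2\|\xi'\|\bigr)^2 .
\]
Together these give
\[
\dot V\ge\tfrac14\chi^2\zeta^2+\Omega^2-A\bigl(w^2\|p\|^2+\|\xi\|^2\bigr).
\]
It remains to show that $\zeta+\Omega\ge\|p\|/A$. We may assume $\zeta\le\|p\|$.

(i) Let $\lambda$ be the supremum of $\langle q,\beta*q\rangle$ over $q\ge0$ with $\|q\|\le1$. It is attained, since convolution with $\beta$ is compact. If $\lambda\ge1/2$, the first-order conditions at a maximizer read $(\beta*q)^+=\lambda q$, and Lemma~\ref{lem:quant} applies. In either case $\lambda\le1-1/(4\sigma)$. On the other hand,
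\[
\|f(h)\|^2\le\langle f(h),h\rangle\le\langle f(h),\beta*p\rangle .
\]
Replacing $f(h)$ by $p$ gives $\|p\|^2\le\lambda\|p\|^2+A\zeta\|p\|$, so $\zeta\ge\|p\|/A$.

(ii) If $9\Omega^2/\chi\ge v$, we are done, because $\|p\|^2\le n$. Otherwise $0<\langle p,h-p\rangle\le4v/\chi$. The left inequality gives $\|p\|\le A\|p\|_1$. The right one gives
\[
\int(h-1)^+=\langle f(h),h-f(h)\rangle\le A(v+\zeta).
\]
This integral vanishes unless $\|p\|\ge1/A$. Hence $\|h^+-p\|_1\le A(v+\zeta/\|p\|)\|p\|_1$. Choose $v\ge1/A$ so small that the right side is at most $\delta^6\|p\|_1$ whenever $\zeta\le v\|p\|$. In that case Lemma~\ref{lem:quant}, with $\lambda=1$, would put the half-integer $\sigma$ within $1/4$ of an integer. So $\zeta>v\|p\|$.

Finally, let $p_*(\theta)=\sum_j(\delta^2-(\theta-j)^2)^+$, summed over a maximum clique. On its support, $\beta*p_*=(\omega/\sigma)p_*$. If $\omega>\sigma$, then $V(p_*)\ge\chi\|p_*\|^2/(4\sigma)-Aw^2\ge1/A$.
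\end{proof}

\section{Analytical Model of the Hand}

We now build a workload whose rotation time follows \eqref{eq:ode}.

\subsection{Ideal Resonators}\label{sec:ideal}
Take $w=n/D$ for an integer $D\equiv1\pmod K$, and put
\[
m_+=D^2,\qquad m_-=D^2+\frac{2(D-1)}K,\qquad
\frac1\Pi=10m_-^2+\frac1D,\qquad \ell=\frac\Pi n .
\]
The map $t\mapsto t/\ell$ wraps time around $\T$ with period $\Pi$. These choices give
\begin{equation}\label{eq:mod}
1\equiv w\ell,\qquad Km_\pm+1\equiv\pm w\ell\pmod\Pi .
\end{equation}
There is one resonator class $j=(\pm,a)$ for each sign and each $a\in\T$ that is a multiple of $n/m_\pm$. Fix a class and write $m=m_\pm$. Choose $P\equiv a\ell\pmod\Pi$ such that $P$ and $P+\Pi$ lie in the middle third of $(K+\frac1m,K+\frac1{m-1})$. Then $mP\in\Pi\Z$.

An \emph{ideal session} is a sequence of instantaneous bursts, each of which leaves the counter at $K$, under the hand $u(t)=t$. After a burst, the next one follows at distance $P$ with probability $e^{-\nu P}/2$, and at distance $P+\Pi$ with probability $e^{-\nu(P+\Pi)}/2$. Otherwise the session closes. Let $G_\nu$ be this defective gap law and $\rho$ its mass. We choose $\nu$ so that $1-e^{-\nu\Pi/(m_+m_-)}$ is the reciprocal of an integer. These probabilities are then rationals of polynomial length.

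Suppose that a burst at time $0$ starts with a miss. For $1\le i<m$, the $i$th later burst falls in $(iK,iK+1)$. It hits, and postpones eviction to time $(i+1)K+1$. The $m$th burst comes after time $mK+1$ and misses, which starts a new cycle. The times of these $m$ bursts are at least $1/(3m)$ away from the integers. A session begun at $0$ thus holds the object at time $t$ with probability $g(t)$, where
\[
g=g_1*\sum_{i\ge0}G_\nu^{*mi},\qquad
g_1=\one_{[0,1)}+\sum_{i=0}^{m-1}\rho^i\,\one_{[iK+1,(i+1)K+1)} .
\]
If the credit at time $0$ were $K$ instead of $K+1$, the next burst would miss. The resulting loss of occupancy is
\[
k_j=g-\bigl(\one_{[0,K)}+G_\nu*g\bigr).
\]

Let $c_j=\chi\int_a^{a+n/m}\beta^{\mp}$ for $j=(\pm,a)$, and define
\[
\kappa=\sum_{j=(\pm,a)}\pm\,c_j\bigl(\varphi_\pm-\varphi_\pm(\cdot-a)\bigr).
\]
The unshifted terms sum to $\Phi$. The shifted terms are within $Aw$ of $\chi\beta$ in $L^1$, because $\beta$ is $A$-Lipschitz and the grid spacing $n/m$ is at most $w/D$. So \eqref{eq:kappa} holds. With $\Lambda=m(P+\Pi/2)$, choose rationals $\gamma_j\ge\nu^2$ within $2\nu^2$ of $\nu n c_j\Lambda/(\Pi w)$, and put
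\[
k=\sum_j\gamma_jk_j,\qquad \bar k(t)=\nu n\,e^{-\nu t}\kappa(t/\ell)\,\one_{\{t\ge0\}} .
\]

\begin{lemma}\label{lem:kernel}
We have $\|k-\bar k\|_1\le A_w\nu$. There is $\mu\in[\nu/A_w,A_w\nu]$ such that $\sum_{i\in\Z}k(s+i)=\mu$ for all $s$. The total variation of $k$ and $\int(1+s)|k(s)|\,ds$ are at most $A_\nu$.
\end{lemma}

\begin{proof}
Fix a class. The measure $\sum_iG_\nu^{*mi}$ puts mass $e^{-\nu i\Pi}U_i$ at $i\Pi$, where $(U_i)$ is the renewal sequence of the generating function $\phi(y)=y^{mP/\Pi}((1+y)/2)^m$.

The polynomial $\psi(y)=(1-\phi(y))/(1-y)$ has coefficients in $[0,1]$, degree at most $A_w$, and no zero in the closed unit disc. Also $\psi(1)=\Lambda/\Pi$. We have $\operatorname{Re}\psi(e^{\mathrm i\theta})\ge1/2$ for $|\theta|\le1/\deg\psi$, and $|\psi(e^{\mathrm i\theta})|\ge(1-|\cos(\theta/2)|)/2$ for all $\theta$. Hence $|\psi|\ge1/A_w$ on the unit circle. It follows that
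\[
\sum_{i\ge0}\Bigl(U_i-\frac\Pi\Lambda\Bigr)y^i=\frac{\psi(1)-\psi(y)}{(1-y)\,\psi(1)\,\psi(y)}
\]
and its derivative are bounded by $A_w$ there. By Parseval and Cauchy--Schwarz, $\sum_i|U_i-\Pi/\Lambda|\le A_w$.

Next, $g_1-G_\nu*g_1$ is within $A_w\nu$ in $L^1$ of $g_2=\one_{[0,Km+1)}-G_0*\one_{[0,Km+1)}$. By \eqref{eq:mod} and the choice of $P$,
\[
\sum_{i\in\Z}g_2(t-i\Pi)=\pm w\bigl(\varphi_\pm(t/\ell)-\varphi_\pm(t/\ell-a)\bigr).
\]
Since $g_2$ is supported in $[0,A_w]$, we conclude that on $t\ge0$
\[
k_j(t)=\pm\frac{\Pi w}\Lambda e^{-\nu t}\bigl(\varphi_\pm(t/\ell)-\varphi_\pm(t/\ell-a)\bigr)
\]
up to an $L^1$ error of $A_w$. Multiplying by $\gamma_j$ and summing proves the first claim.

Each $k_j$ is a signed mixture of indicators of half-open intervals of integer length. So $\sum_ik_j(s+i)$ is constant, and it equals $\int k_j=(1-\rho)/(1-\rho^m)\in[1/m,1]$. This proves the second claim. The third holds because the number of bursts in a session is geometric with mean at most $A_\nu$.
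\end{proof}

\subsection{The Phase-Type Workload}
Let $N=\lceil4/\eps\rceil$. A gap of \emph{nominal length} $y$ is Erlang with $d$ phases and mean $y$. There are three kinds of objects.

\begin{itemize}
\item \textbf{Cold objects.} There are $Rd$ of them, each Poisson with rate $1/d$.
\item \textbf{Probes.} There are $RN$ of them, with gaps of nominal length $1$.
\item \textbf{Resonators.} In class $j$, a gap is \emph{short} with probability $1-\pi_2$, and is then exponential with mean $1/d$. Otherwise it is \emph{long}. A long gap is a \emph{test} with probability $\pi_1$, and then has nominal length $1+\alpha\Theta$, with $\Theta$ uniform on $\{\pi_1,2\pi_1,\dots,1\}$. Any other long gap has a nominal length drawn from $G_\nu$, or, with the remaining probability $1-\rho$, is a \emph{closing} gap of nominal length $K+2$.
\end{itemize}

Long gaps separate bursts, and closing gaps separate sessions. The size of class $j$ is chosen so that its sessions start at total rate $\alpha R\lambda_j$, where $\lambda_j=\gamma_j(1-\rho^m)/\pi_1$. The capacity is
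\[
c=N+1+\alpha(c_0-z),\qquad
c_0=\sum_j\lambda_j\Bigl(\int g+\frac{\pi_1}{(1-\pi_1)(1-\rho)}\Bigr),
\]
with $g,\rho,m$ those of class $j$. The last fraction is the mean number of tests in a session.

There are polynomially many classes and phases, and all numbers are rationals computable in polynomial time. Before choosing $\alpha$, fix $B\le A_{\pi_1}$ such that $c_0\le B-5$ and there are at most $\alpha R(B-5)$ resonators. Their total request rate is at most $A_{\pi_2}\alpha R\le R$. So the probes receive at least a fraction $N/(N+2)\ge1-\eps/2$ of all requests.

\subsection{The Equation for the Rotation Time}
For any hand $u$, define $x$ and $F$ by
\[
\tau(t)=1+\alpha x(t),\qquad F(t)=f(x(t)).
\]
In estimates, $\pm y$ denotes an error of size at most $y$.

\begin{lemma}\label{lem:response}
The following holds for all large enough $H_0$. Let $u$ be a deterministic hand with $|x|\le B$ on $[t-H_0,t]$. Whatever the credits at time $t-H_0$, the expected number of resonators cached at time $t$ is $\alpha R\,(c_0-(k*F)(t)\pm\eta)$.
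\end{lemma}

\begin{proof}
By Campbell's formula, class $j$ contributes $\alpha R\lambda_j$ times the integral, over all time shifts of a random session, of the probability that it holds the object at time $t$. We show that this integral is
\begin{equation}\label{eq:session}
\int g+\frac{\pi_1}{(1-\pi_1)(1-\rho)}-\frac{\pi_1}{1-\rho^m}(k_j*F)(t)\pm A_\nu\pi_1^2 .
\end{equation}
This suffices, since $\sum_j\lambda_j\le A_\nu/\pi_1$ and $A_\nu\pi_1\le\eta$.

Shifts that put the preceding closing gap outside the window contribute as little as we wish when $H_0$ is large. Call a session \emph{regular} if that gap exceeds $K+3/2$, every burst has at least $K+1$ requests, and every request is within $\alpha\pi_1$ of its nominal time in the session. Here short gaps have nominal length $0$. By Chebyshev's inequality, a session is irregular with probability at most $A_\nu\pi_2+A_\alpha d^{-1/2}$. The session length has second moment at most $A_\nu$, so irregular sessions contribute at most $\pi_1^2$. Sessions with two or more tests contribute at most $A_\nu\pi_1^2$.

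Consider a regular session with at most one test. It starts with a miss. We have $|\tau-1|\le\alpha B$, and \S\ref{sec:ideal} provides a margin of $1/(3m)$. So by \eqref{eq:compare} every burst acts as it does under the ideal hand, with one exception: a burst that follows a test which itself directly follows a missing burst. A test in any other position spans exactly one inspection. It adds one rotation of residence and changes nothing else.

In the exceptional case, let $s'$ be the time of the miss and $s$ the time of the last request of the burst after the test. If $s-s'>\tau(s)$, an inspection has occurred and one request of this burst is accepted. The test then acts as before and leaves nominal credit $K+1$. If $s-s'<\tau(s)$, the whole burst is blocked and the nominal credit is $K$. Thus blocking occurs if $\Theta<x(s)-2\pi_1$, and does not occur if $\Theta>x(s)+2\pi_1$. Given the outcome, each admission and eviction is within $A_{\pi_1}\alpha$ of its nominal time, which is a negligible error.

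Without blocking, we obtain the first two terms of \eqref{eq:session}. A session without its tests has on average $1/(1-\rho^m)$ misses. To first order, each is followed by a test with probability $\pi_1$, and the later gaps are independent of the earlier ones and of $\Theta$. We use $s$ as the shift variable. Blocking then has probability $F(s)\pm3\pi_1$, and it lowers the expected occupancy at time $t$ by $k_j(t-s)$. This gives the third term.
\end{proof}

We also need the cache under a small change of the cold traffic. Let $q$ be measurable and supported in a bounded subset of $[0,\infty)$, with $|q|\le1$. Let $\Pb_q$ be the law obtained from the stationary law $\Pb$ by multiplying the rates of cold objects by $1-\alpha q(t)$. Put
\[
E(t)=\int_{t-1}^tq,\qquad y(t)=(k*F)(t)-z+E(t),
\]
where $F$ now belongs to the hand of the actual cache.

\begin{proposition}\label{prop:hand}
Fix $q$, $T<\infty$ and a tolerance $e\in[\eta,1]$. Outside an event of $\Pb_q$-probability $O(\exp(-\alpha^2e^2R/30))$, for all $|t|\le T$,
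\begin{equation}\label{eq:hand}
|x(t)|\le B,\qquad x(t)\ge y(t)-6e,\qquad x(t)+N\min(x(t),0)\le y(t)+6e .
\end{equation}
The implied constant does not depend on $R$. In particular, $f(y-6e)\le F\le f(y+6e)$ on $[-T,T]$.
\end{proposition}

The proof adds up the three kinds of cached objects and is given in Appendix~\ref{app:hand}.

To pass to the circle, let $F_t(\theta)=F(s)$ for the unique $s\in(t-\Pi,t]$ with $s/\ell\equiv\theta$. Define $E_t$, and $e_t$ below, in the same way. Let
\[
p(t)=\int_0^\infty\nu e^{-\nu s}F_{t-s}\,ds .
\]
Under $\Pb$ this is a stationary process of $[0,1]$-valued functions on $\T$, and $p(t)$ is determined by the past up to time $t$. It satisfies $\dot p=-p+F_t$, where the dot now denotes differentiation in the slow time $\nu t$.

Let $e(s)$ be the number of least modulus with $F(s)=f(y(s)+e(s))$. It is bounded uniformly in $R$, and $|e(s)|\le6e$ whenever \eqref{eq:hand} holds at $s$. In $p(t)(\theta)$, each value $F(s)$ with $s\le t-\Pi$ and $s/\ell\equiv\theta$ has weight $\nu\Pi e^{-\nu(t-s)}(1+O(\nu\Pi))$, and the most recent value has weight at most $\nu\Pi$. With Lemma~\ref{lem:kernel}, this gives
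\begin{equation}\label{eq:slow}
F_t=f\bigl(\kappa*p(t)-z+E_t+e_t+b_t\bigr),
\end{equation}
where each $b_t(\theta)$ is the integral of $F$ against a deterministic function of $L^1$ norm at most $A_w\nu$. Thus $p$ solves \eqref{eq:ode}, and
\begin{equation}\label{eq:b}
|b_t(\theta)|\le A_w\nu,\qquad \E\,b_t(\theta)^2\le A_w\nu^2\,\E F(0)^2 .
\end{equation}

\section{The Steady State}

Put $\vartheta=\alpha z/(4(N+1))$. We will use an integer $L\le A_\nu$, fixed in \S\ref{sec:yes}, and $H=\lceil4(L+2)/\eps\rceil$.

\subsection{Graphs without a Large Clique}

\begin{proposition}\label{prop:no}
If $\omega<\sigma$, then for every $T$, with probability tending to one, $\tau\le1-2\vartheta$ on $[-T,T]$.
\end{proposition}

\begin{proof}
Take $q=0$ and let $\phi=\E F(0)^2$. If \eqref{eq:hand} holds with tolerance $\eta$ and $(k*F)(0)<z/2$, then $F(0)=f(y(0))=0$, so $e(0)=0$. Hence
\[
\E\,e(0)^2\le36\eta^2\,\Pb\bigl((k*F)(0)\ge z/2\bigr)+o(1)\le A_z\eta^2\phi+o(1).
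\]
Apply Lemma~\ref{lem:lyap}(i) with $z_0=z$ and $\xi=e_t+b_t$. The process $V(p(t))$ is stationary, bounded and Lipschitz, so $\E\dot V=0$. Thus $\E\|p\|^2\le A\,\E\|\xi\|^2$. By \eqref{eq:slow} and \eqref{eq:b},
\[
n\phi=\E\|F_t\|^2\le A\,\E\bigl(\|p\|^2+\|\xi\|^2\bigr)\le(A_w\nu^2+A_z\eta^2)\,\phi+o(1).
\]
Therefore $\phi\to0$. Since $k*F$ is $A_\nu$-Lipschitz, it tends to $0$ in probability, uniformly on $[-T,T]$. The last inequality in \eqref{eq:hand} now gives $x+N\min(x,0)\le-z/2$, which is the claim.
\end{proof}

\subsection{Graphs with a Large Clique}\label{sec:yes}
When $\omega>\sigma$, a small fluctuation of the cold traffic starts an oscillation that only a much rarer fluctuation can stop.

\begin{lemma}\label{lem:active}
If $\omega>\sigma$, then $\Pb(\|p(0)\|\le\nu)\to0$.
\end{lemma}

\begin{proof}
Use $z_0=0$, and count $-z$ as part of $\xi$. Write $V_t=V(p(t))$. While $E_t=0$ and \eqref{eq:hand} holds with tolerance $e$, Lemma~\ref{lem:lyap}(ii) gives
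\begin{equation}\label{eq:growth}
\dot V\ge V/A-A_w\nu^2-Ae^2\qquad\text{whenever }0<V\le v .
\end{equation}

\emph{Leaving $\{V\ge v\}$.} Choose $e_0\ge1/A$ so small that, for $e=e_0$, the right side of \eqref{eq:growth} is positive on $v/2\le V\le v$. By Proposition~\ref{prop:hand} with $q=0$, for every fixed $T$,
\begin{equation}\label{eq:exit}
\Pb(V_0\ge v>V_T)=O\bigl(\exp(-\alpha^2e_0^2R/30)\bigr).
\end{equation}

\emph{Entering $\{V\ge v\}$.} Put $r=\nu^{2/3}$ and $t_1=s_0/\nu$, where $s_0\in[1/A,1]$ is chosen below. Let $\bar p$ be the mean of $p_*$ over $\T$, and take
\[
q(t)=r\Bigl(\frac{p_*(t/\ell)-\bar p}{w\ell}+\bar p\Bigr)\one_{[0,t_1]}(t).
\]
Then $|q|\le1$ and
\begin{equation}\label{eq:cost}
\int q^2\le A_w\nu^{1/3}\le e_0^2/60 .
\end{equation}
By \eqref{eq:mod}, $E(t)=r(\varphi_+*p_*)(t/\ell)$ on $[1,t_1]$.

Suppose that $\|p(0)\|\le\nu$, which implies $V_0<v$, and that \eqref{eq:hand} holds with tolerance $\eta$. Since $f(rp_*)=rp_*$, equation \eqref{eq:slow} gives
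\[
\|\dot p-rp_*\|\le A\|p\|+Arw+A_w\nu\qquad\text{on }[2,t_1].
\]
On $[0,2]$ and on $[t_1,t_1+2]$, the function $p$ moves by at most $A\nu$. For small $s_0$, Gronwall's inequality yields
\[
\|p(t_1+2)-rs_0p_*\|\le Ars_0(s_0+w)+A_w\nu .
\]
Since $V$ is a quadratic form and $V(p_*)\ge1/A$, a small enough $s_0\ge1/A$ gives $V_{t_1+2}\ge\nu^{4/3}/A$. This dominates the error terms in \eqref{eq:growth}. So $V$ grows exponentially until it reaches $v$, and then stays at or above $v$. Hence $V_T\ge v$ for some $T$ that does not depend on $R$.

The laws $\Pb_q$ and $\Pb$ agree up to time $0$. By Proposition~\ref{prop:hand},
\[
\Pb_q(V_0<v\le V_T)\ge\Pb(\|p(0)\|\le\nu)-o(1).
\]
The cold requests form a Poisson process of rate $R$ under $\Pb$. So under $\Pb_q$, the quantity $R^{-1}\log(d\Pb_q/d\Pb)$ converges in probability to
\[
\int\bigl[(1-\alpha q)\log(1-\alpha q)+\alpha q\bigr]\le\alpha^2\int q^2 .
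\]
With \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:entry}
\Pb(V_0<v\le V_T)\ge\exp(-\alpha^2e_0^2R/50)\bigl(\Pb(\|p(0)\|\le\nu)-o(1)\bigr).
\end{equation}
By stationarity, the left sides of \eqref{eq:exit} and \eqref{eq:entry} are equal. The lemma follows.
\end{proof}

\begin{proposition}\label{prop:yes}
If $\omega>\sigma$, then for every $T$, with probability tending to one,
\begin{equation}\label{eq:slowhand}
\tau(t)\le1+\alpha B\quad\text{and}\quad u(t)-u\bigl(t-L(1+\alpha z)\bigr)<L\qquad\text{for all }|t|\le T .
\end{equation}
\end{proposition}

\begin{proof}
Choose $L_1\le A_\nu$ with $ne^{-\nu(L_1-1)}\le\nu^2/2$. Since
\[
\|p(t)\|^2\le\int_\T p(t)\le n\nu\int_{t-L_1}^tF+ne^{-\nu(L_1-1)},
\]
the inequality $\|p(t)\|>\nu$ implies $\int_{t-L_1}^tF\ge\nu/(2n)$. By Lemma~\ref{lem:active} and stationarity, with probability tending to one this holds at all multiples of $L_1$ in any fixed window.

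By Lemma~\ref{lem:kernel}, $\sum_{i=0}^{L-1}k(\cdot-i)$ is within $2\int s|k(s)|\,ds\le A_\nu$ of $\mu\one_{[0,L)}$ in $L^1$. Hence, for $|t|\le T$,
\[
\sum_{i=0}^{L-1}(k*F)(t-i)\ge\frac{\mu\nu}{2n}\Bigl(\frac L{L_1}-2\Bigr)-A_\nu .
\]
We fix $L\le A_\nu$ so that the right side is at least $L/A_\nu$, and hence at least $6zL$.

Assume \eqref{eq:hand} with tolerance $\eta$ on a large enough window. Put $t_0=t$ and $t_{i+1}=t_i-\tau(t_i)+\alpha z$, so that $u(t_i)-u(t_{i+1})<1$. For $i\le L$ we have $|t_i-(t-i)|\le\alpha(B+1)L$. As $k*F$ is $A_\nu$-Lipschitz, $x(t_i)\ge(k*F)(t-i)-3z$. Therefore
\[
t-t_L=L+\alpha\sum_{i<L}x(t_i)-\alpha zL\ge L(1+2\alpha z),
\]
while $u(t)-u(t_L)<L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $I=\lceil(K+2)/\vartheta\rceil$. Call a probe \emph{punctual} if all its gaps that meet $[-3I,H]$ lie within $\vartheta$ of $1$. By Chebyshev's inequality and the choice of $d$, this has probability at least $1-\eps/4$. A punctual probe is requested at least $H-2$ times in $[0,H]$, and the expected number of requests for a probe in this interval is $H$.

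(a) Suppose that $\tau\le1-2\vartheta$ on $[-3I,H]$, as in Proposition~\ref{prop:no}. By \eqref{eq:compare}, the hand makes at least $I+K+1$ rotations during $I$ consecutive gaps of a punctual probe. So the probe misses at some time in $[-3I,0]$. The hand also makes a full rotation during each gap, so every miss is followed by another miss. Thus all requests of the probe in $[0,H]$ miss. In the limit, the miss ratio of probes is at least $(1-\eps/4)(H-2)/H\ge1-\eps/2$. Probes receive a fraction at least $1-\eps/2$ of the requests, which proves (a).

(b) Assume \eqref{eq:slowhand} with $T=H$, and consider a punctual probe in $[0,H]$. A request that comes $i\le2H$ gaps after the latest miss finds that the hand has made at least $i-1$ rotations, because $i(1-\vartheta)>(i-1)(1+\alpha B)$. It therefore sees $W\le1\le K$ and is accepted. So no request is blocked after the first miss in $[0,H]$.

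Any $L$ consecutive gaps last at most $L(1+\alpha z)$ and thus span fewer than $L$ rotations. A request preceded by $L$ accepted requests is therefore a hit. Hence the probe misses at most $L$ times in $[0,H]$. In the limit, the hit ratio of probes is at least $(1-\eps/4)(H-L-2)/H\ge1-\eps/2$, which proves (b).

(c) Take $u(t)=t/\tau_c$ with $\tau_c=1+\alpha x$ solving the capacity equation. For an interval of length $y\le2$, the expected numbers of cold objects and of probes requested in it are at least $R(y-\alpha\eta)$ and $R(N\min(y,1)-\alpha\eta)$. These objects are cached at the end of the interval if $y\le\tau_c$. Taking $y=1+\alpha B$ excludes $x>B$.

If $|x|\le B$, take $y=\tau_c$ and add the resonators, using Lemma~\ref{lem:response}. The capacity equation gives
\[
x+N\min(x,0)-\mu f(x)\le-z+3\eta\le-z/2 .
\]
Since $\mu\le1$, this forces $\tau_c\le1-2\vartheta$. The same bound is immediate if $x<-B$. The argument for (a) now applies to this hand and proves (c). \qed

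\section{Conclusion}
For every $K\ge1$, the large-cache steady state of CLOCK($K$) under independent PH renewal traffic can encode the clique problem. The TTL approximation can then be wrong on almost every request. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time replacement has worst-case error below $1/2$.

An exactness theorem for a tractable model of CLOCK must therefore restrict the traffic. Our construction relies on sharply concentrated inter-request times, so laws with decreasing hazard rate, or of bounded phase order, are natural candidates for such a restriction.

\appendix
\section{Proof of Proposition~\ref{prop:hand}}\label{app:hand}
The hand depends on all the requests. We therefore use concentration events that involve the requests alone and that control every admissible hand at once. We work on the window $[-T-H_0-5(K+1),T]$, with $H_0$ large.

\emph{Cold objects and probes.} Consider the following statements, for all $s<t$ in the window.
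\begin{enumerate}
\item If $t-s\le2$, the number of cold objects requested between $s$ and $t$ is $R(t-s-\alpha\int_s^tq\pm\alpha e)$.
\item If $t-s\le4(K+1)$, at most $\alpha eR$ cold objects are requested twice or more between $s$ and $t$.
\item If $|t-s-1|\le\alpha B$, at least $R(N\min(t-s,1)-\alpha e)$ probes are requested between $s$ and $t$.
\end{enumerate}
For fixed $s,t$, each count is binomial with variance at most $3R$. Its mean satisfies the stated estimate with $O(Rd^{-1/2})\le\alpha\eta R/4$ in place of $\alpha eR$. By Bernstein's inequality, a deviation of $\alpha eR/2$ has probability at most $2\exp(-\alpha^2e^2R/30)$. The counts are monotone in the interval, so a finite grid of endpoints, independent of $R$, suffices. Thus 1--3 hold outside an event of the required probability, whether or not endpoints are included.

Let $Y_c,Y_p,Y_r$ be the numbers of cold objects, probes and resonators cached at time $t$. Their sum is $Rc$. If $x(t)>B$, statements 1 and 3 give
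\[
Y_c+Y_p\ge R(N+1+\alpha(B-4))>Rc,
\]
which is impossible. So $x\le B$, and in particular $\tau<2$.

A cached object with no request in $[t-\tau(t),t]$ had credit above $1$ after its last request, so that request was a hit. By \eqref{eq:compare}, the object was requested twice in $[t-4(K+1),t]$. Since $\alpha B\le\eta$, statements 1 and 2 give
\begin{equation}\label{eq:Yc}
Y_c=R\bigl(1+\alpha(x(t)-E(t)\pm3e)\bigr).
\end{equation}
Together with $Y_p\le RN$ and $Y_r\le\alpha R(B-5)$, this yields $x\ge-B$. Hence, on $[-T-H_0,T]$, we have $|x|\le B$ and
\begin{equation}\label{eq:Yp}
R\bigl(N+\alpha N\min(x(t),0)-\alpha e\bigr)\le Y_p\le RN .
\end{equation}

\emph{Resonators.} Cut the window into slots of length $h$. The \emph{type} of an object is its vector of request counts in these slots. Fix $|t|\le T$ and a hand $u$ with $|x|\le B$ on $[t-H_0,t]$. Call a type \emph{ambiguous} if, within $[t-H_0,t]$, one of the following occurs.
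\begin{itemize}
\item There is no run of empty slots of total length at least $K+3/2$.
\item Some slot has two requests, or the slot containing $t$ is occupied.
\item The value $\lfloor u(s')-u(s)\rfloor$ is not constant as $s$ ranges over an occupied slot and $s'$ ranges over a later occupied slot or equals $t$.
\end{itemize}
For any other type, the empty run erases the credit, and the type then determines whether the object is cached at time $t$.

The first case has arbitrarily small probability for large $H_0$, because of the closing gaps. For the third, there are at most $2H_0+1$ relevant integer levels. Since $u$ is monotone, each level is crossed in $O(1/h)$ pairs of slots, and in at most one slot when $s'=t$. A PH process has bounded conditional intensity, so one given slot is occupied with probability $O(h)$, and two are with probability $O(h^2)$. The second and third cases thus have probability $O(h)$, uniformly in $u$ and $t$. We choose $H_0$ and then $h$ so that ambiguous types have probability at most $\eta'=\eta/(4B)$ in every class. Neither $H_0$ nor $h$ is part of the workload.

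Merge all but finitely many types into one set of probability at most $\eta'$. By Hoeffding's inequality and a union bound over sets of types, the empirical distribution of types among $M'$ objects of a class is within $2\eta'$ of its law in total variation, except with probability $O(\exp(-2\eta'^2M'))$. Every class has $M'\ge\alpha R/A_\nu$ objects. By the choice of $\alpha$, this probability is $O(\exp(-\alpha^2R))$.

The total variation bound does not involve $u$ or $t$. We may therefore apply it to the sets of types defined by the realized hand. This shows that $Y_r$ is within $4\eta'\alpha RB=\alpha\eta R$ of the expectation in Lemma~\ref{lem:response}, evaluated at that hand. Thus
\begin{equation}\label{eq:Yr}
Y_r=\alpha R\bigl(c_0-(k*F)(t)\pm2\eta\bigr).
\end{equation}
Substituting \eqref{eq:Yc}, \eqref{eq:Yp} and \eqref{eq:Yr} into $Y_c+Y_p+Y_r=Rc$ gives \eqref{eq:hand}. \qed

\end{document}
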